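\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\renewcommand{\Pr}{\mathbb P}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof that Best-Response Dynamics Denoise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensors scattered at random in the unit ball of $\R^d$ hold noisy labels of a halfspace, and each adopts the majority label of the sensors within distance $r$. Balcan, Berlind, Blum, Cohen, Patnaik and Song showed that one round of such updates, made simultaneously or in random order, corrects every sensor outside a thin band around the separator. We give a short, self-contained proof. For random order, we let the band widen at constant speed and compute one expectation. The argument also relaxes the condition on the radius from $r=O(\gamma/\sqrt d)$ to $r\le\gamma/16$, where $1/2-\gamma$ is the noise rate. Our only concentration estimate is an elementary lemma, which also gives the simultaneous-move theorem and the negative result for adversarial orders.
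\end{abstract}

\section{Introduction}

Active learning saves few queries when labels are very noisy. Balcan et al.~\cite{BBBCPS} observed that if the labels are held by sensors that can talk to their neighbors, then most of the noise can be removed before any query is made. Each sensor plays a best response in a consensus game, that is, it adopts the local majority. Their main result is that one round of this dynamics corrects all sensors at distance at least $r$ from the target separator if the moves are simultaneous, and all sensors at distance more than $2r$ if the moves come in random order. They also show that a badly chosen order can erase the target entirely.

Random order is the hard case, because a sensor that updates wrongly can mislead those that move later. The argument in \cite{BBBCPS} divides space into three zones and time into two phases. Besides invoking the simultaneous-move theorem, it controls five quantities by separate concentration bounds: the size of a neighborhood, the balance between earlier movers on its two sides, the number of neighbors yet to move, the bias of their labels, and the number of neighbors that move in the first phase. It also needs a volume estimate for neighborhoods cut by the unit sphere, and this puts a factor $\sqrt d$ in the hypothesis.

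We replace the zones and phases by one invariant. Let the round run from time $0$ to time $1$. Then, with high probability,
\begin{center}
\emph{a sensor that moves at time $t$, at distance at least $r(1+t)$ from the separator, updates correctly.}
\end{center}
To prove this we count as wrong every earlier mover that the invariant does not cover. The count no longer depends on the history of the dynamics, so it is a sum of independent terms, and its mean is bounded by completing a square. Instead of the volume estimate, we use the fact that the intersection of two balls is symmetric about every hyperplane through both centers.

The result, Theorem~\ref{thm:random}, implies the random-order theorem of \cite{BBBCPS}, with explicit constants and without the factor $\sqrt d$. Its proof uses only Lemmas~\ref{lem:vote} and~\ref{lem:chord} below. Along the way we recover the simultaneous-move theorem and the negative result, each under a slightly weaker hypothesis.

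\subsection{Related Work}

The model and the three theorems come from \cite{BBBCPS}, which contains the only earlier proofs that we know of. We keep several ideas from that paper: writing a neighborhood vote as a sum of $N-1$ variables with values in $\{-1,0,1\}$, the bound $(r/2)^d$ on the mass of a neighborhood, and the sweep order in the negative result. Our invariant is a continuous version of its idea that sensors at distance between $r$ and $2r$ need only be correct if they move early. Brass, Na and Shin~\cite{BNS} study majority voting among unreliable sensors in the plane, and asynchronous majority dynamics on other random graphs are studied in \cite{BIMW,MP}.

Our general tools are also familiar. Encoding a random order by independent uniform times is standard; see Cherkashin and Kozik~\cite{CK} for another short proof that uses it. Confining an interface behind a slowly advancing front is a classical device for reaction-diffusion equations and particle systems~\cite{Chen,HD}. Lemma~\ref{lem:vote} is proved by the exponential moment method~\cite{Chernoff}. No result from these papers is assumed below.

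\section{Setup}

There are $N$ sensors at independent uniform locations $x_1,\dots,x_N$ in the unit ball $B\subset\R^d$, where $d\ge1$. The correct label at $x$ is the sign of $h(x)=w\cdot x$ for a unit vector $w$, so $|h(x)|$ is the distance from $x$ to the separator. The separator thus passes through the origin, as it does in the asynchronous analysis of \cite[Lemma~2 and Appendix~B]{BBBCPS}. For simultaneous moves we will not need this.

Fix a noise rate $\eta\in[0,1/2)$ and a failure probability $\delta\in(0,1)$, and put $\gamma=1/2-\eta$. Given the locations, the initial labels are independent, and that of sensor $i$ is correct with some probability $p_i\ge1-\eta$. We generate them from independent uniform variables $U_i\in[0,1]$, making label $i$ correct when $U_i\le p_i$. Set $\xi_i=1$ if $U_i\le1-\eta$ and $\xi_i=-1$ otherwise. The $\xi_i$ are i.i.d., independent of the locations, and have mean $2\gamma$. A sensor with $\xi_i=1$ starts out correct.

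\subsection{The dynamics and a voting lemma}

Two distinct sensors are \emph{neighbors} if they are within distance $r$, where $0<r\le2$. When a sensor updates, it takes the label currently held by the majority of its neighbors, with ties broken arbitrarily. In a round, every sensor updates once. The neighbors of a sensor at $x$ lie in the convex set
\[
L_x=\{y\in B:\|y-x\|\le r\}.
\]
This set contains the scaled ball $x+\frac r2(B-x)$, so it has probability mass at least $(r/2)^d$. We ignore events of probability zero throughout.

The following lemma reduces each of our theorems to a bound on one expectation. For $0<\mu\le1$, define
\[
N_0(\mu)=1+\frac1a\ln\frac1{a\delta},\qquad\text{where } a=\frac{(r/2)^d\mu^2}{4}.
\]

\begin{lemma}\label{lem:vote}
Let the sensors carry i.i.d.\ data $\omega_1,\dots,\omega_N$, where $\omega_i$ includes $x_i$ and determines whether sensor $i$ is \emph{marked}. Each neighbor $j$ of a marked sensor $i$ gives it a vote $f(\omega_i,\omega_j)\in\{-1,1\}$. Suppose that, conditioned on $\omega_i$ and on $j$ being a neighbor of $i$, this vote has mean at least $\mu$. If $N\ge N_0(\mu)$, then with probability at least $1-\delta$ every marked sensor receives a positive total.
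\end{lemma}

\begin{proof}
Condition on $\omega_i$, with $i$ marked. For $j\ne i$, let $Z_j$ be the vote of $j$, or $0$ if $j$ is not a neighbor. The $Z_j$ are independent. Given that $j$ is a neighbor, the mean of $(1+\mu)^{-Z_j}$ is at most
\[
\frac{1+\mu}2\cdot\frac1{1+\mu}+\frac{1-\mu}2\cdot(1+\mu)=1-\frac{\mu^2}2.
\]
Since $j$ is a neighbor with probability at least $(r/2)^d$, we get $\E[(1+\mu)^{-Z_j}]\le1-2a\le(1-a)^2$. Markov's inequality gives $\Pr[\sum_jZ_j\le0]\le(1-a)^{2(N-1)}$. Now take a union bound over $i$, using
\[
N(1-a)^{N-1}\le\sum_{k=0}^{N-1}(1-a)^k\le\frac1a
\qquad\text{and}\qquad
(1-a)^{N-1}\le e^{-a(N-1)}\le a\delta.\qedhere
\]
\end{proof}

\section{Analysis of the denoising dynamics}

\subsection{Simultaneous moves}

Suppose first that all sensors update at once.

\begin{theorem}\label{thm:sync}
Let $N\ge1+\frac1{(r/2)^d\gamma^2}\ln\frac1{(r/2)^d\gamma^2\delta}$. With probability at least $1-\delta$, one simultaneous round gives the correct label to all sensors at distance at least $r$ from the separator.
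\end{theorem}

\begin{proof}
Mark these sensors, take $\omega_j=(x_j,\xi_j)$, and let neighbor $j$ vote $\xi_j$. The mean vote is $2\gamma$ and $N\ge N_0(2\gamma)$, so Lemma~\ref{lem:vote} applies. All neighbors of a marked sensor lie on its side of the separator. A positive total therefore means that a strict majority of them hold its correct label.
\end{proof}

This is \cite[Theorem~2]{BBBCPS} with the leading constant $2$ replaced by $1$. As there, the shape and position of the decision boundary play no role in the proof.

\subsection{A negative result for arbitrary orders}

If sensors move one at a time, the order matters. A sweep from the negative side can carry the negative label across the whole ball.

\begin{theorem}\label{thm:sweep}
Suppose that each initial label is wrong with probability exactly $\eta>0$, and put $\phi=\min(\eta,\gamma)$. Let $r\le1$ and $N\ge N_0(\phi)$. With probability at least $1-\delta$, updating in increasing order of $h(x_i)$ makes every sensor negative.
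\end{theorem}

This gives \cite[Theorem~3]{BBBCPS} with its constant $c$ equal to $1/2$. Indeed, with $a=(r/2)^d\phi^2/4$, the hypotheses there read $r\le1/2$ and $N\ge\frac4a\ln\frac2{a\delta}$. The proof is another application of Lemma~\ref{lem:vote}. We do not need it for the main theorem and give it in Appendix~\ref{app:sweep}.

\subsection{Random order}

We now let the sensors update in a uniformly random order, independent of their locations and labels.

The idea is to show that errors stay behind a front that advances from distance $r$ to distance $2r$ during the round. A sensor on the front at time $t$ has two sources of support. Neighbors that have yet to move contribute a bias of $2\gamma(1-t)$. Neighbors that have already moved contribute about $t^2/2$, because the front was further back when they moved. The sum of these two terms is never less than $\gamma$.

The only geometry we need is the following lemma. It says that, up to a small shift, a random neighbor is no more likely to lie far behind $x$ than it would be on a line.

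\begin{lemma}\label{lem:chord}
Let $r\le1/2$, let $x\in B$ have $h(x)\ge0$, and let $y$ be uniform in $L_x$. For all $b\in[0,1]$,
\[
\Pr\big[h(y)\ge(1-2r)h(x)-br\big]\ge\frac{1+b}2.
\]
\end{lemma}

\begin{proof}
Put $v=w$ if $\|x\|\le1/2$. Otherwise let $v=w-h(x)x/\|x\|^2$ be the component of $w$ orthogonal to $x$. In both cases $\|v\|\le1$ and $\|w-v\|\le2h(x)$, so
\[
h(y)=h(x)+(w-v)\cdot(y-x)+v\cdot(y-x)\ \ge\ (1-2r)h(x)+v\cdot(y-x).
\]
If $v=0$ we are done. If not, $L_x$ is symmetric about the hyperplane through $x$ normal to $v$. In the first case this is because $L_x$ is a ball centered at $x$, and in the second because the hyperplane contains both centers $0$ and $x$. The hyperplane therefore bisects every chord of $L_x$ parallel to $v$. Conditioned on the chord containing $y$, the variable $v\cdot(y-x)$ is uniform on $[-\ell,\ell]$ for some $\ell\le r$. So it is at least $-br$ with probability at least $(1+b)/2$.
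\end{proof}

\begin{theorem}\label{thm:random}
Let $r\le\gamma/16$ and $N\ge\frac{33}{(r/2)^d\gamma^2}\ln\frac1{r^d\gamma\delta}$. With probability at least $1-\delta$, one round in random order gives the correct label to all sensors at distance at least $2r$ from the separator.
\end{theorem}

In particular, \cite[Theorem~4]{BBBCPS}, which assumes $r\le\gamma/(c_3\sqrt d)$ and has a constant $c_4$ in place of $33$, holds with $c_3=16$ and $c_4=33$.

\begin{proof}
Generate the order by giving the sensors independent uniform update times $t_i\in[0,1]$, and take $\omega_i=(x_i,t_i,\xi_i)$. Mark sensor $i$ if
\[
|h(x_i)|\ge r(1+t_i).
\]
Every sensor at distance at least $2r$ from the separator is marked. A neighbor $j$ of a marked sensor $i$ votes
\[
f(\omega_i,\omega_j)=
\begin{cases}
\xi_j&\text{if } t_j\ge t_i,\\
+1&\text{if } t_j<t_i\text{ and $j$ is marked},\\
-1&\text{if } t_j<t_i\text{ and $j$ is not marked}.
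\end{cases}
\]
If all marked sensors receive positive totals, then they all update correctly, by induction along the order. Indeed, the neighbors of a marked sensor $i$ lie on its side of the separator. So if the earlier marked sensors have updated correctly, then each neighbor voting $+1$ holds the correct label for $i$ at time $t_i$.

It remains to bound the mean vote. Fix a marked sensor with location $x$ and time $t$, and assume by symmetry that $h(x)>0$. Then
\begin{equation}\label{eq:shift}
(1-2r)h(x)\ge(1-2r)\,r(1+t)\ge r(1+t-4r).
\end{equation}
A neighbor has a uniform location $y\in L_x$ and an independent uniform time $s\in[0,1]$. Put $u=\max(t-4r,0)$ and condition on $s$. If $s<u$, then \eqref{eq:shift} and Lemma~\ref{lem:chord} with $b=u-s$ show that $h(y)\ge r(1+s)$ with probability at least $(1+u-s)/2$. Such a neighbor is marked, so the vote has mean at least $u-s$. If $u\le s<t$, the vote is at least $-1$. If $s\ge t$, it has mean $2\gamma$. Averaging over $s$, the mean vote is at least
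\begin{align*}
\frac{u^2}2-(t-u)+2\gamma(1-t)
&=\frac{(u-2\gamma)^2}2+2\gamma(1-\gamma)-(1+2\gamma)(t-u)\\
&\ge\gamma-8r\ \ge\ \gamma/2,
\end{align*}
where we used $\gamma\le1/2$ and $0\le t-u\le4r$.

Finally, $r\le1/32$ gives $16\cdot2^d\le r^{-d}$, and hence
\[
N_0(\gamma/2)=1+\frac{16}{(r/2)^d\gamma^2}\ln\frac{16\cdot2^d}{r^d\gamma^2\delta}
\le1+\frac{32}{(r/2)^d\gamma^2}\ln\frac1{r^d\gamma\delta}\le N.
\]
Lemma~\ref{lem:vote} with $\mu=\gamma/2$ completes the proof.
\end{proof}

\section{Discussion}

The three proofs follow one pattern. We say in advance what each marked sensor should do, score its neighbors on the assumption that earlier marked sensors have complied, and check that the mean score is positive. The active learning guarantee of \cite[Corollary~1]{BBBCPS} uses the dynamics only through the conclusion of Theorem~\ref{thm:sync}, so it carries over unchanged. Although the condition on $r$ in Theorem~\ref{thm:random} does not involve $d$, the bound on the mass of the excluded band is still $O(r\sqrt d)$, so the dimension still affects the choice of $r$ for a given target error. We chose a linear front because it makes the computation shortest. It would be interesting to know the weakest condition on $r$, in terms of $\gamma$, under which the theorem holds.

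\appendix

\section{Proof of the Negative Result}\label{app:sweep}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
Let $\omega_i$ consist of the location and initial label of sensor $i$, and mark all sensors. A neighbor $j$ of $i$ votes $+1$ if $h(x_j)<h(x_i)$ or if $j$ is initially negative, and $-1$ otherwise. If all totals are positive, then by induction along the order every sensor turns negative. By Lemma~\ref{lem:vote}, it suffices to show that the mean vote at each location $x$ is at least $\phi$.

Partition $L_x$ into
\[
A=\{y\in L_x:h(y)<h(x)\},\qquad D=\{y\in L_x:h(y)>\max(h(x),0)\},
\]
and the remainder $F$, which up to a null set lies on the negative side. The mean votes on $A$, $D$ and $F$ are $1$, $-(1-2\eta)$ and $2\gamma$. Writing $q_A,q_D,q_F$ for their shares of the volume of $L_x$, the overall mean is
\[
(1-\eta)(q_A-q_D)+\eta(q_A+q_D)+2\gamma q_F.
\]
This is at least $\phi$ if $q_D\le q_A$, so it is enough to find a volume-preserving injection of $D$ into $A$.

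If $h(x)\ge0$, reflect in the hyperplane $\{y:h(y)=h(x)\}$. This preserves the distance to $x$ and does not increase the norm of any point of $D$, so it maps $D$ into $A$.

If $h(x)<0$, define on $L_x$
\[
\sigma(y)=\lambda(y)\,x-y,\qquad
\lambda(y)=\begin{cases}1&\text{if }\|y\|\le r,\\ 2(x\cdot y)/\|x\|^2&\text{if }\|y\|>r.\end{cases}
\]
On the first piece, $\sigma$ is the reflection in the point $x/2$. It exchanges $\|y\|$ and $\|y-x\|$, which are both at most $r\le1$. On the second piece, it is the reflection in the line through $0$ and $x$, which preserves both distances. Thus $\sigma$ maps each piece of $L_x$ isometrically onto itself. Moreover $\lambda(y)\ge1$ everywhere, since on the second piece $\|y\|>\|y-x\|$. For $y\in D$ we get $h(\sigma(y))=\lambda(y)h(x)-h(y)<h(x)$, so $\sigma(y)\in A$.
\end{proof}

\end{document}
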